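\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\PML}{\mathrm{PML}}
\newcommand{\relu}{\mathit{relu}}
\newcommand{\elu}{\mathit{elu}}
\newcommand{\md}{\mathit{md}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Eout}{E_{\mathrm{out}}}

\title{The Exact Conditions for Polynomial Counting\\ in Message Passing Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing neural networks (MPNN) are known to check polynomial counting constraints, but only for fragments of Peano modal logic (PML) and mostly on restricted graphs. We determine which MPNN recognise the whole logic on all graphs. With ReLU and one further tame activation function, this is possible if and only if sum aggregation is available and the activation is not eventually affine. ELU suffices on its own. Marking a node adds exactly one case, in which mean and sum are combined with any activation that is not piecewise linear. We then obtain exact logical characterisations. Networks with layer normalisation evaluate every PML formula with Boolean states, and their finite-state fragment is precisely PML. Relative to local modal logic with arbitrary counting predicates, they capture precisely local PML, even with unbounded states. For local mean aggregation, we obtain its homogeneous fragment.
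\end{abstract}

\section{Introduction}

A message passing neural network (MPNN) classifies a node of a graph by repeatedly aggregating the states of its neighbours and of all nodes. The same network runs on graphs of every size. Logic has become the standard tool for describing the properties that one such network can express.

Most of these descriptions concern counting. MPNN count up to a threshold \cite{Barcelo20} and check linear constraints on counts \cite{Benedikt24,Nunn24}. S\"alzer, Bergstr\"a\ss er and Lin \cite{SBL26} went beyond linear arithmetic and introduced Peano modal logic (PML), whose modalities test polynomial constraints on local and global counts. They showed that ReLU networks with mean aggregation recognise several fragments of it. Their constructions for local constraints require a marked node with a self-loop, and either regular graphs or a second aggregation function. Nested local constraints also require tree-like graphs. Formulas that nest local and global modalities are not covered.

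This leaves two questions. Which MPNN recognise all of PML on all graphs? And is PML the exact logic of some class of MPNN?
\emph{We answer the first question by a complete classification of tame activations added to ReLU, and the second by networks with layer normalisation.}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Gate besides ReLU & Examples & All graphs & Marked graphs\\
\midrule
piecewise linear & leaky ReLU & never & never\\
locally curved & hard-swish & never & iff sum and mean\\
curved at infinity & tanh, ELU, GELU & iff sum & iff sum\\
normalisation & LayerNorm & iff sum & iff sum\\
\bottomrule
\end{tabular}
\caption{The sets of aggregations, among sum, mean and max, for which MPNN recognise all of PML (Theorems~\ref{th:main}, \ref{th:negative} and~\ref{th:finite}).}
\label{tab:overview}
\end{table}

Table~\ref{tab:overview} gives the classification. An activation function with non-zero curvature multiplies very small numbers almost exactly. This is enough to evaluate every formula exactly, provided the network can produce a number that is small in terms of the size of the graph. A curved tail of the activation provides such a number, and so does the global mean of a mark. Our lower bounds show that nothing else can take their place.

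Normalisation behaves differently. We show that it decides polynomial inequalities exactly, with no small numbers involved. This yields three characterisations. Finite-state networks with normalisation capture exactly PML (Theorem~\ref{th:finite}). Among the properties definable in local modal logic with arbitrary counting predicates, unrestricted networks with normalisation capture exactly local PML (Theorem~\ref{th:relative}). Local mean networks capture exactly its homogeneous fragment (Theorem~\ref{th:mean}).

\paragraph{Conditions.}
Our constructions need no regularity, self-loops or tree-like structure. They use rational weights, and their number of layers is at most the modal depth plus two, regardless of the degrees of the polynomials. As in \cite{SBL26}, arithmetic is exact and the output on a positive instance, called the certainty, may depend on the number $n$ of nodes. With normalisation the certainty is $1$, and with a mark and mean aggregation it is $n^{-O(1)}$. For sigmoid, tanh and ELU on unmarked graphs it is $2^{-O(n)}$, which we prove optimal up to the constant in the exponent.

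\paragraph{Organization.}
Section~\ref{sec:prelims} fixes the definitions. Section~\ref{sec:act} proves the classification and the bounds on certainty. Section~\ref{sec:norm} proves the characterisations, and Section~\ref{sec:outlook} concludes. Two technical lemmas are proved in Appendix~\ref{app}.

\subsection{Related Work}

Barcel\'o et al.\ \cite{Barcelo20} proved that the first-order properties of local MPNN are those of graded modal logic. Benedikt et al.\ \cite{Benedikt24} and Nunn et al.\ \cite{Nunn24} matched sum networks with truncated activations to modal logics with linear constraints. Sch\"onherr and Lutz \cite{SL25} treated mean aggregation. Section~\ref{sec:norm} gives polynomial counterparts of these results. Grohe \cite{Grohe24} captures much stronger arithmetic, but with a separate network for each graph size. The survey \cite{KL26} covers the area.

The closest work is \cite{SBL26}. We take from it the logic, the notion of recognition, the representation of truth values at a small common scale, and the use of a mark to obtain $1/n$. Polynomial constraints on letter counts are studied for transformers in \cite{SKKZL26}.

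Activation functions are known to affect uniform expressiveness. Rational and sigmoidal activations miss some graded modal properties \cite{Khalife23,KT24}, and ReLU is stronger than eventually constant activations \cite{BGLPV25,BGLPV26}. Analytic activations can match the distinguishing power of colour refinement \cite{Bravo24,KoL26}, but distinct states do not by themselves yield a classifier for a given property.

Several of our tools have precedents. Approximate multiplication through a second derivative is well known, see \cite{LTR17}. Lower bounds that track polynomials over a parametrised family of graphs appear in \cite{RTG23,GR24}. Normalisation has been used to amplify signs \cite{CC22}, to test equality of ratios \cite{MS24}, and to classify finite samples \cite{Ni24}. We are not aware of an earlier result that it decides all semialgebraic sets. Theorem~\ref{th:relative} uses the classical Myhill--Nerode congruence for trees.

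\section{Preliminaries}
\label{sec:prelims}

A \emph{graph} $G=(V,E,L)$ is finite and directed, may have loops, and has a labelling $L\colon V\to\{0,1\}^m$ whose dimensions are called \emph{colours}. We always write $n=|V|$. A \emph{pointed graph} $(G,v)$ is \emph{marked} if a designated colour holds at $v$ and nowhere else. A \emph{property} is a class of pointed graphs over a fixed finite set of colours.

\subsection*{Feedforward Neural Networks}

A \emph{feedforward neural network (FNN)} over a set of \emph{gates} is a finite acyclic circuit built from these gates and from affine maps with rational coefficients. For the gate $\relu(t)=\max(0,t)$, connections that skip a layer add nothing, since $t=\relu(t)-\relu(-t)$.

A continuous function $\sigma\colon\reals\to\reals$ is \emph{tame} if it grows at most polynomially and, for every $k$, removing finitely many points from $\reals$ leaves intervals on each of which $\sigma$ is $C^k$ and $\sigma^{(k)}$ has constant sign (positive, negative or zero). This holds for every continuous function of polynomial growth that is definable in an o-minimal expansion of the real field \cite{vdD98}, and for all activations named in this paper. A tame function is of exactly one of three kinds:
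\begin{itemize}
\item \emph{piecewise linear}, if $\sigma''=0$ outside a finite set;
\item \emph{locally curved}, if it is not piecewise linear but $\sigma''=0$ outside a bounded set;
\item \emph{curved at infinity} otherwise.
\end{itemize}
Functions of the first two kinds are called \emph{eventually affine}. Hard-swish is locally curved. Sigmoid, tanh, softplus, SiLU, GELU, softsign and ELU are curved at infinity. Here $\elu(t)=t$ for $t\ge0$ and $\elu(t)=e^t-1$ for $t<0$.

The \emph{normalisation gate} is $\nu(z)=z/\|z\|_2$, with $\nu(0)=0$, for vectors of any dimension. It is the normalisation used in GraphSAGE \cite{HYL17}. Layer normalisation \cite{BKH16} without a stabilising constant computes it too: on a vector $(z,z,-z,-z,0,\dots,0)$ of length $\ell^2$, the first block of its output is $\frac{\ell}{2}\nu(z)$.

\subsection*{Message Passing Neural Networks}

An MPNN $M$ is a finite sequence of layers. The initial state of a node is its label. A layer aggregates the current states over the in-neighbours of the node, over its out-neighbours, and over all nodes. It then applies a \emph{combination function} to the three results and the node's own state. Aggregations are coordinatewise sum, mean or max, and return $0$ on the empty multiset. The \emph{output} is the last coordinate of the final state.

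Let $A\subseteq\{\mathrm{sum},\mathrm{mean},\mathrm{max}\}$ be non-empty. The class $\M_A[\sigma]$ contains the MPNN with aggregations from $A$ whose combination functions are FNN over $\{\relu,\sigma\}$. The class $\M_A^\nu$ is defined likewise with $\nu$ as the only gate.

An MPNN is \emph{local} if it ignores global aggregation. It is \emph{finite-state} if only finitely many states occur over all input graphs. It is \emph{semialgebraic} if its combination functions are semialgebraic, which here means first-order definable in $(\reals,+,\cdot,<)$ without parameters. This includes all FNN over $\{\relu,\nu\}$. By the Tarski--Seidenberg theorem \cite{BCR98}, every semialgebraic set is a Boolean combination of polynomial inequalities with integer coefficients.

\subsection*{Peano Modal Logic}

A \emph{Peano formula} $\psi(x_1,\dots,x_m)$ is a Boolean combination of inequalities $P\le0$, where $P$ is a polynomial with integer coefficients. The formulas of PML \cite{SBL26} are
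\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid
\langle\pi_1,\dots,\pi_m\rangle_\psi(\varphi_1,\dots,\varphi_m),
\]
where $p$ is a colour and $\pi_i\in\{\mathit{id},\Ein,\Eout,\top\}$. At a node $v$, these four modalities denote $\{v\}$, the in-neighbours of $v$, its out-neighbours, and $V$. The modal formula holds at $v$ if $\psi(n_1,\dots,n_m)$ is true, where $n_i$ counts the nodes that satisfy $\varphi_i$ in the set denoted by $\pi_i$. We write $\md(\varphi)$ for the nesting depth of modal formulas. The local fragment $\PML^E$ uses only $\Ein$ and $\Eout$.

\subsection*{Connection between MPNN and PML}

An MPNN \emph{recognises} a property over a class of pointed graphs \emph{with certainty} $c\colon\nats\to(0,1]$ if its output is $c(n)$ on the positive instances in the class and $0$ on the negative ones. We write $\PML\le\M$ if every formula is recognised, with some certainty, by a member of $\M$.

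Our limitations hold for more liberal notions. An MPNN \emph{accepts} a property if comparing its output with a fixed rational threshold decides the property. Its \emph{gap at size $n$} is the least output on a positive instance with $n$ nodes minus the greatest output on a negative one. Recognition with certainty $c$ gives gap $c(n)>0$ whenever both kinds of instances exist.

\section{Polynomial Counting with Activation Functions}
\label{sec:act}

This section proves the following classification.

\begin{theorem}
\label{th:main}
Let $\sigma$ be tame.
\begin{enumerate}
\item $\PML\le\M_A[\sigma]$ over all pointed graphs if and only if $\mathrm{sum}\in A$ and $\sigma$ is curved at infinity.
\item $\PML\le\M_A[\sigma]$ over all marked pointed graphs if and only if the condition in (1) holds, or $\{\mathrm{sum},\mathrm{mean}\}\subseteq A$ and $\sigma$ is locally curved.
\end{enumerate}
\end{theorem}

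Sufficiency follows from Theorems~\ref{th:tail} and~\ref{th:marked}, and necessity from Theorem~\ref{th:negative}.

\subsection*{Arithmetic at a Small Scale}

We work with a language larger than PML, in the style of MPLang \cite{GSV22}. \emph{Counting terms} are given by
\[
t::=1\mid p\mid -t\mid t+t\mid t\cdot t\mid[t>0]\mid\Sigma_\pi t,
\qquad\pi\in\{\Ein,\Eout,\top\}.
\]
A term has an integer value $t(v)$ at every node. The terms $p$ and $[t>0]$ have value $1$ if the respective condition holds and $0$ otherwise, and $\Sigma_\pi t$ adds up $t$ over the set denoted by $\pi$. The value of a fixed term is bounded by a polynomial in $n$. Its \emph{depth} is the nesting depth of $\Sigma$.

The truth value of a PML formula $\varphi$ is a term $t_\varphi$ of depth at most $\md(\varphi)$. Negation becomes $1-t$, conjunction becomes a product, and $P\le0$ becomes $1-[P>0]$. The count $x_i$ in a modal formula becomes $\Sigma_{\pi_i}t_{\varphi_i}$, or $t_{\varphi_i}$ if $\pi_i=\mathit{id}$.

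\begin{lemma}
\label{lem:scale}
Let $\sigma$ be tame and not piecewise linear, and let $t$ be a term of depth $d$. There are integers $C,j\ge1$ and a function $u(\eps)=\Theta(\eps^j)$ with the following property. Suppose a layer of an MPNN keeps the labels and computes at every node the same number $\eps\in(0,(2n)^{-C}]$. Then we can extend its combination function and add $d$ layers with sum aggregation, using only the gates $\relu$ and $\sigma$, so that the output at $v$ is $u(\eps)\in(0,1]$ if $t(v)>0$, and $0$ otherwise.
\end{lemma}

\begin{proof}
We use two gadgets. Choose a rational $a$ near which $\sigma$ is $C^3$ and for which $\gamma=|\sigma''(a)|$ is positive. With the sign of $\sigma''(a)$, put
\begin{align*}
\mu(y,z)&=\pm\bigl(\sigma(a+y+z)-\sigma(a+y)-\sigma(a+z)+\sigma(a)\bigr)\\
&=\pm\int_0^y\!\!\int_0^z\sigma''(a+r+r')\,dr'\,dr.
\end{align*}
Since $\sigma''$ is Lipschitz near $a$, there is a constant $B>0$ such that
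\begin{equation}
\label{eq:mult}
\mu(y,z)=\gamma yz(1+\theta)\text{ with }|\theta|\le B(|y|+|z|),
\quad\text{if }|y|+|z|\le1/B.
\end{equation}
The second gadget is $\rho=\relu$. We only use that $\rho$ is non-decreasing, vanishes on $(-\infty,0]$, and satisfies $\rho(z)=\Theta(z^i)$ as $z\to0^+$ for some integer $i\ge1$.

Call a quantity \emph{small} if there is a constant $K$, independent of the graph and the node, such that its absolute value is at most $(2n)^K\eps$ whenever $0<\eps\le(2n)^{-K}$. Sums of at most $n$ small quantities with a common constant $K$ are small. So are products of a small quantity with one that is polynomially bounded in $n$. Taking $C$ large makes any given small quantity less than any given positive constant.

A pair $(f,u)$ of computed values \emph{represents} a term $s$ if
\begin{enumerate}
\item $u$ depends only on $\eps$ and is $\Theta(\eps^j)$ as $\eps\to0^+$ for some $j\ge1$, and
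\item $f(v)/u-s(v)$ is small.
\end{enumerate}
In that case $f/u$ is polynomially bounded, and both $f$ and $u$ are small. Given representations $(f,u)$ of $s$ and $(f',u')$ of $s'$, we use the following pairs.
\[
\begin{array}{c|c|c}
\text{term}&\text{first component}&\text{second component}\\\hline
1&\eps&\eps\\
p&\rho(\eps+p-1)&\rho(\eps)\\
-s&-f&u\\
s+s'&\mu(f,u')+\mu(u,f')&\mu(u,u')\\
s\cdot s'&\mu(f,f')&\mu(u,u')\\
\Sigma_\pi s&\Sigma_\pi f&u\\
{[s>0]}&\rho\bigl(\rho(u)-\rho(2u-4f)\bigr)&\rho(\rho(u))
\end{array}
\]
The first three rows are immediate. In the next two, all arguments of $\mu$ are small, so every $\theta$ arising from \eqref{eq:mult} is small. Hence $\mu(u,u')=\Theta(uu')$. The factor $\gamma$ cancels in the quotient of the two components, which therefore differs from $f/u+f'/u'$, respectively $(f/u)(f'/u')$, by a small quantity. This gives condition (2). In the row for $\Sigma_\pi s$, the value $u$ is the same at all nodes, so the error grows by a factor of at most $n$.

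For the last row, take $C$ so large that $|f/u-s|\le1/4$. If $s(v)\ge1$, then $2u-4f<0$, and the first component equals $\rho(\rho(u))$. If $s(v)\le0$, then $2u-4f\ge u$, and the first component is $0$. Thus this row has no error at all.

The output is the first component of the representation of $[t>0]$. As $t$ has finitely many subterms, a single $C$ meets all requirements and puts the second component in $(0,1]$. Only $\Sigma_\pi$ needs aggregation, so $d$ further layers suffice.
\end{proof}

\subsection*{Producing the Scale}

It remains to compute $\eps$. The first way is to evaluate the activation far out on a curved tail.

\begin{theorem}
\label{th:tail}
Let $\sigma$ be tame and curved at infinity. For every term $t$ of depth $d$, some $M\in\M_{\{\mathrm{sum}\}}[\sigma]$ with $d+2$ layers recognises $t>0$ over all pointed graphs. In particular, every $\varphi\in\PML$ is recognised with at most $\md(\varphi)+2$ layers.

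The certainty is $n^{-O(1)}$ for softsign, arctan and $z/\sqrt{z^2+\delta}$ with $\delta>0$. It is $2^{-O(n)}$ for sigmoid, tanh, softplus, SiLU and ELU. For ELU, no ReLU gate is needed.
\end{theorem}

\begin{proof}
Replacing $\sigma(z)$ by $\sigma(-z)$ if necessary, assume that $\sigma$ is not affine on any interval $[R,\infty)$. Write $\Delta\sigma(z)=\sigma(z+1)-\sigma(z)$.

Suppose first that $\sigma$ is not a polynomial on any such interval. By tameness, each derivative $\sigma^{(k)}$ is eventually non-zero, of constant sign, and monotone. Let $\sigma(z)=O(z^m)$ with $m\in\nats$. We claim that $\sigma^{(k)}(z)=O(z^{m-k})$ as $z\to\infty$. For large $z$, monotonicity gives $|\sigma^{(k+1)}|\ge|\sigma^{(k+1)}(z)|$ on one of the two halves of $[z/2,3z/2]$. Integrating over this half yields
\[
\tfrac z2\,|\sigma^{(k+1)}(z)|\le2\max_{[z/2,\,3z/2]}|\sigma^{(k)}|,
\]
and the claim follows by induction.

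Take $C$ from Lemma~\ref{lem:scale} and put $k=m+C$. For large $z$, the mean value theorem for finite differences gives $\Delta^k\sigma(z)=\sigma^{(k)}(z')$ for some $z'\in[z,z+k]$. So there are an integer $n_0$ and a rational $\kappa\ne0$ such that
\[
\eps(n)=\kappa\,\Delta^k\sigma(n+n_0)\in(0,(2n)^{-C}]\qquad\text{for all }n\ge1.
\]
The first layer writes the constant $1$. The second obtains $n$ by a global sum and computes $\eps(n)$ with $k+1$ gates. Lemma~\ref{lem:scale} completes the network, with certainty $\Theta(\eps(n)^j)$. The stated bounds follow because $|\sigma^{(k)}|$ decays polynomially for the first list of activations, and like $2^{-\Theta(z)}$ for the second.

This construction uses ReLU only as $\rho$. For ELU we can take $\rho(z)=z+\elu(-z)$ instead. This function vanishes for $z\le0$, and for $z>0$ it equals $z+e^{-z}-1$, which is increasing and is $\Theta(z^2)$ near $0$.

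Suppose now that $\sigma$ is a polynomial of degree $m\ge2$ on $[R,\infty)$, where $R$ is an integer. Then $g(z)=\Delta^{m-2}\sigma(R+z)$ is quadratic for $z\ge0$. Hence $\pm(g(y+z)-g(y)-g(z)+g(0))=\gamma yz$ for some $\gamma>0$ and all $y,z\ge0$. Splitting $y$ and $z$ into positive and negative parts gives a gadget $\mu(y,z)=\gamma yz$ on all of $\reals^2$. With this gadget and $\eps=1$, the table in the proof of Lemma~\ref{lem:scale} has no errors. Its output $f$ is a positive constant on positive instances and $0$ otherwise. For a large integer $K$, the value $\min(1,Kf)$ gives certainty $1$.
\end{proof}

\begin{example}
Call a node \emph{expanding} if the square of its in-degree is at most its out-degree. Consider the nodes for which the cube of the number of expanding out-neighbours exceeds the total number of expanding nodes. This property nests local and global constraints. An ELU network with four layers recognises it on all graphs.

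Terms also go beyond PML. They count the walks of any fixed length, and the homomorphisms from any fixed coloured oriented tree. So Theorem~\ref{th:tail} covers every Boolean combination of polynomial inequalities between such numbers.
\end{example}

Counting terms describe exactly what these activations have in common.

\begin{corollary}
A property is recognised over all pointed graphs in $\M_{\{\mathrm{sum}\}}[\sigma]$ for every tame $\sigma$ that is curved at infinity if and only if it has the form $t>0$ for a counting term $t$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{th:tail}. For the other, take $\sigma(z)=\relu(z)^2$. By induction, every value of the network is $t/q$ for a term $t$ and a positive integer $q$, because $\relu(t/q)=t\cdot[t>0]/q$ and $\sigma(t/q)=t\cdot t\cdot[t>0]/q^2$.
\end{proof}

The second way to obtain $\eps$ is a single global mean.

\begin{theorem}
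\label{th:marked}
Let $\sigma$ be tame and not piecewise linear. For every term $t$ of depth $d$, some $M\in\M_{\{\mathrm{sum},\mathrm{mean}\}}[\sigma]$ with $d+1$ layers recognises $t>0$ over all marked pointed graphs with certainty $n^{-O(1)}$.
\end{theorem}

\begin{proof}
Take $C$, $B$, $\gamma$ and $\mu$ from Lemma~\ref{lem:scale} and its proof. Fix a positive rational $\kappa\le\min\{1/2,1/(4B),1/(4\gamma)\}$. The global mean of the mark is $1/n$. So the first layer can compute $\eps_1=\kappa/n$ and $\eps_{i+1}=\mu(\eps_i,\eps_1)$ for $i<C$. By \eqref{eq:mult} and induction,
\[
\tfrac12\gamma\eps_1\eps_i\le\eps_{i+1}\le2\gamma\eps_1\eps_i\le\eps_i/(2n).
\]
Thus $0<\eps_C\le(2n)^{-C}$ and $\eps_C=\Theta(n^{-C})$. Apply Lemma~\ref{lem:scale}.
\end{proof}

\subsection*{Matching Lower Bounds}

All results of this subsection also hold for real weights. Write $\mathit{in}$ and $\mathit{out}$ for the degrees of a node, and $\#p$ for the total number of nodes of colour $p$. We use the PML formulas
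\[
\varphi_1\colon\ \mathit{in}^2\le\mathit{out}\cdot\#p,\qquad
\varphi_2\colon\ \mathit{in}^2\le\mathit{out},\qquad
\varphi_3=\langle\top,\top\rangle_{x\ge y}(\varphi_2\wedge\neg r,\,r),
\]
where $r$ is a further colour.

Fix $k\in\{1,2\}$. For $N\ge2$ and a positive multiple $s$ of $N$, we define a graph $H(N,s)$. Its nodes form groups, each a copy of $\mathbb Z/s^k\mathbb Z$. There is a group $I$ of colour $p$ and an uncoloured group $O$. For every \emph{shape}
\[
q=(\xi,\eta)\in\{1/N,\dots,(N-1)/N\}^2
\]
there are four uncoloured groups, called \emph{blocks}. Node $i$ of a block of shape $q$ has edges from the nodes $i+1,\dots,i+\xi s$ of $I$, and edges to the nodes $i+1,\dots,i+\eta s^k$ of $O$. It satisfies $\varphi_k$ if and only if $\xi^2\le\eta$. In a block of shape $q$, each node of $I$ has $\xi s$ neighbours and each node of $O$ has $\eta s^k$.

For $k=2$, we obtain $H^+(N,s)$ by adding a marked node with a loop. We then add as many isolated nodes of colour $r$ as there are nodes so far that satisfy $\varphi_2$. Thus $\varphi_3$ holds in $H^+(N,s)$.

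By a \emph{value} of an MPNN we mean any number that occurs in one of its combination circuits. By symmetry, each value is constant on $I$, on $O$, and on the block nodes of any one shape. So on block nodes it is a function of the shape. A \emph{window} is a closed disc of positive radius inside $(0,1)^2$ whose centre lies on the parabola $\eta=\xi^2$.

Call $\sigma$ \emph{asymptotically affine} if, at each of $+\infty$ and $-\infty$, it differs from an affine function by $o(1)$. It has \emph{exponential tails} if it is Lipschitz and these differences are $2^{-\Omega(|z|)}$. Sigmoid, tanh, softplus, SiLU, GELU and ELU have exponential tails. The next lemma is proved in the appendix.

\begin{lemma}
\label{lem:flat}
Let $M\in\M_A[\sigma]$. In each of the following cases there are a window $U$ and an infinite set $\mathcal N$ of factorials such that every value $z$ of $M$ has the stated form on the shapes in $U$.
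\begin{enumerate}
\item If $\sigma$ is piecewise linear, then $z$ is affine in $q$ on $H^+(N,N)$ for every $N\in\mathcal N$.
\item If $\sigma$ is eventually affine, then for every $N\in\mathcal N$ and all sufficiently large $s$, the value $z$ is affine in $q$ on $H(N,s)$. If $\mathrm{mean}\notin A$, this also holds with $H^+$ in place of $H$.
\item If $\sigma$ has exponential tails, then for every fixed $N\in\mathcal N$, the value $z$ is affine in $q$ on $H(N,s)$ up to an error of $2^{-\Omega(s)}$.
\item If $\sigma$ is continuous and asymptotically affine, then on $H(N,N)$ we have $z=a_N+g+o(1)$, uniformly as $N\to\infty$ in $\mathcal N$. Here $a_N$ is affine, and $g$ is continuous on $U$ and independent of $N$.
\end{enumerate}
\end{lemma}

In every window we can choose points
\begin{equation}
\label{eq:tangent}
q_i=(\xi+ih,\ \xi^2+2\xi ih),\qquad i\in\{-1,0,1,2\},
\end{equation}
with $\xi$ rational and $h>0$ rational and arbitrarily small. They are equally spaced on a tangent of the parabola, and they are shapes for all large $N\in\mathcal N$. Among the block nodes of these four shapes, exactly those of shape $q_0$ satisfy $\varphi_k$.

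\begin{theorem}
\label{th:negative}
In each of the following cases there is a PML formula for which every $M\in\M_A[\sigma]$ has gap at most $0$ at some size.
\begin{enumerate}
\item Over all pointed graphs, if $\sigma$ is eventually affine.
\item Over marked pointed graphs, if $\sigma$ is piecewise linear, or if $\sigma$ is eventually affine and $\mathrm{mean}\notin A$.
\item Over marked pointed graphs, if $\mathrm{sum}\notin A$. This holds for arbitrary combination functions.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=2$. For (1), take $\varphi_2$ and apply Lemma~\ref{lem:flat}(2). In a suitable graph $H(N,s)$, the output at shape $q_0$ is the average of the outputs at $q_{-1}$ and $q_1$. So it does not exceed both.

For (2), take $\varphi_3$. By parts (1) and (2) of Lemma~\ref{lem:flat}, there is a graph $H=H^+(N,s)$ in which all values are affine on four shapes as in \eqref{eq:tangent}. Form $H'$ by deleting three blocks of shape $q_0$ and one of shape $q_2$, and inserting one block of shape $q_{-1}$ and three of shape $q_1$. Every polynomial $F$ of degree at most two satisfies
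\begin{equation}
\label{eq:swap}
3F(q_0)+F(q_2)=F(q_{-1})+3F(q_1).
\end{equation}
Hence the size of the graph and the degrees in $I$ and $O$ do not change. The number of nodes satisfying $\varphi_2\wedge\neg r$ drops, so $\varphi_3$ holds in $H$ and fails in $H'$.

We show by induction on the layers that nodes outside the blocks have the same states in both graphs, and that block nodes of equal shape do too. Block nodes aggregate locally only over $I$ and $O$, so their local aggregates agree. A block of shape $q$ with state $z(q)$ contributes $\xi s\,z(q)$ to the sum at a node of $I$. It contributes $\eta s^2z(q)$ to the sum at a node of $O$, and $s^2z(q)$ to the global sum. On the four shapes, these are polynomials in $q$ of degree at most two. By \eqref{eq:swap}, all sums and means agree. Maxima agree because every shape still occurs, and every node of $I$ and $O$ has a neighbour in every block. So the marked node has the same output in $H$ and $H'$.

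For (3), take a marked node with a loop together with two uncoloured nodes. Give the latter either just their loops, or all four possible edges between them. Mean and max produce the same states in both graphs. Only the second has a node of out-degree two.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. The same graphs show that the decay of certainty in Theorem~\ref{th:tail} is unavoidable, whatever aggregations are used.

\begin{theorem}
\label{th:certainty}
Let $M\in\M_A[\sigma]$, and consider gaps over all pointed graphs.
\begin{enumerate}
\item If $\sigma$ has exponential tails, there is $c>0$ such that the gap of $M$ for $\varphi_1$ is at most $2^{-cn}$ for infinitely many $n$.
\item If $\sigma$ is continuous and asymptotically affine, the gap of $M$ for $\varphi_2$ has limit inferior at most $0$. In particular, no local such network recognises the local formula $\varphi_2$.
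\end{enumerate}
\end{theorem}

\begin{proof}
Let $z$ be the output. At the size of $H(N,s)$, the gap for $\varphi_k$ is at most $z(q_0)-\frac12(z(q_{-1})+z(q_1))$. This expression vanishes for affine functions.

For (1), take $k=1$ and fix a large $N\in\mathcal N$ in Lemma~\ref{lem:flat}(3). The expression is at most $2^{-\Omega(s)}$, and $n$ is a constant multiple of $s$.

For (2), take $k=2$ and apply Lemma~\ref{lem:flat}(4). As $N\to\infty$, the expression tends to $g(q_0)-\frac12(g(q_{-1})+g(q_1))$, which tends to $0$ with $h$. Finally, adding isolated nodes to a positive instance does not change the output of a local network. So its certainty would be a positive constant for all large $n$.
\end{proof}

\section{Polynomial Counting with Normalisation}
\label{sec:norm}

With a stabilising constant $\delta>0$, layer normalisation of $(z,-z)$ computes $z/\sqrt{z^2+\delta}$. Theorem~\ref{th:tail} then gives all of PML with certainty $n^{-O(1)}$. We now turn to the gate $\nu$, which needs neither a small scale nor global aggregation.

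\subsection*{Finitely Many States}

The reason is that, on the unit sphere, the square root inside $\nu$ can be made to disappear.

\begin{lemma}
\label{lem:norm}
The indicator function of a set $S\subseteq\reals^m$ is computed by an FNN over $\{\nu\}$ if and only if $S$ is semialgebraic.
\end{lemma}

\begin{proof}
Every such FNN is semialgebraic. For the converse, we first compute the sign of an integer polynomial $P(x_1,\dots,x_m)$ of degree $D$. Let
\[
w=(w_0,\dots,w_m)=\nu(1,x_1,\dots,x_m).
\]
The homogenisation $\widehat P$ of $P$ satisfies $\widehat P(w)=w_0^DP(x)$, and $w_0>0$.

Write $w_{-i}$ for $w$ without its coordinate $w_i$. For every unit vector $z$,
\begin{align*}
\|(20w_i+15,\ 16w_{-i},\ 12z)\|_2^2
&=(20w_i+15)^2+256(1-w_i^2)+144\\
&=(12w_i+25)^2.
\end{align*}
Put $r_i=12/(12w_i+25)>0$. Then $\nu(20w_i+15,\,16w_{-i},\,12z)$ is a unit vector whose last block is $r_iz$. Start with $z=(1)$ and use each result as the next $z$. In this way, any given monomial in $r_0,\dots,r_m$ appears as a last coordinate.

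Since $w_i=1/r_i-25/12$, the number
\[
R=(r_0\cdots r_m)^D\,\widehat P(w)
\]
is a polynomial in $r_0,\dots,r_m$ with rational coefficients. It is therefore an affine combination of computed values, and it has the sign of $P(x)$.

In dimension one, $\nu$ is the sign function. Hence $\frac12\bigl(1+\nu(2\nu(R)-1)\bigr)$ is the indicator of $P>0$. Negation of a bit $b$ is $1-b$, and conjunction of $b$ and $b'$ is the indicator of $b+b'-1>0$. The Tarski--Seidenberg theorem completes the proof.
\end{proof}

\begin{theorem}
\label{th:finite}
For a property $Q$, the following are equivalent.
\begin{enumerate}
\item $Q$ is definable in PML.
\item A finite-state $M\in\M^\nu_{\{\mathrm{sum}\}}$ recognises $Q$ over all pointed graphs with certainty~$1$.
\item A finite-state semialgebraic MPNN accepts $Q$.
\end{enumerate}
For a formula $\varphi$, the network in (2) can be chosen with Boolean states and $\md(\varphi)+1$ layers. It is local if $\top$ does not occur in $\varphi$.
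\end{theorem}

\begin{proof}
For (1)$\Rightarrow$(2), layer $i+1$ stores the truth values of all subformulas of modal depth at most $i$. Sum aggregation of the previous state provides the counts for $\Ein$, $\Eout$ and $\top$, and the node's own state provides those for $\mathit{id}$. Lemma~\ref{lem:norm} evaluates the Peano formulas and the connectives. The implication (2)$\Rightarrow$(3) is trivial.

For (3)$\Rightarrow$(1), we define by induction on the layers a formula for each state that occurs. Initial states are conjunctions of literals. Every state that occurs is definable without parameters in the real field. Fix the previous state of a node. Its three aggregates are semialgebraic functions of the numbers of in-neighbours, out-neighbours and nodes in each of the finitely many previous states. Hence so is its next state. By Tarski--Seidenberg, the counts that lead to a given next state are described by a Peano formula. A disjunction over the node's previous state gives the required formula. Finally, $Q$ is a disjunction over the accepting states.
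\end{proof}

\subsection*{Unbounded States}

With infinitely many states, a network can pass numbers along and, for instance, compare numbers of walks. One may suspect that this lets it check counting constraints beyond polynomial ones, since a node can send its counts to its neighbours and collect them again. We show that it does not.

Let \emph{counting modal logic (CML)} be defined like $\PML^E$, but with arbitrary subsets of $\nats^m$ in place of Peano formulas. It contains graded modal logic, as well as parity, primality and undecidable constraints. It plays the part that first-order logic plays in the theorem of \cite{Barcelo20}.

A \emph{tree} is a pointed graph obtained by orienting the edges of a finite coloured rooted tree arbitrarily. A \emph{context} $C$ is a tree with a distinguished leaf, and $C[T]$ results from replacing this leaf by the tree $T$. The one-node context is allowed. For a property $Q$, write $T\sim T'$ if
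\[
C[T]\in Q\iff C[T']\in Q\qquad\text{for all contexts }C.
\]
The next lemma is proved in the appendix.

\begin{lemma}
\label{lem:index}
If $Q$ is definable in CML, then $\sim$ has finitely many classes.
\end{lemma}

\begin{theorem}
\label{th:relative}
Let $Q$ be definable in CML. The following are equivalent.
\begin{enumerate}
\item $Q$ is definable in $\PML^E$.
\item A local $M\in\M^\nu_{\{\mathrm{sum}\}}$ recognises $Q$ over all pointed graphs with certainty~$1$.
\item A semialgebraic MPNN, with any local and global aggregations among sum, mean and max, accepts $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:finite}, only (3)$\Rightarrow$(1) remains. Let $M$ accept $Q$, and let $Q$ be defined by a CML formula of modal depth at most $d$, where $d\ge1$. We extract a finite automaton on trees, show that its transitions are Peano formulas, and simulate it on arbitrary graphs.

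\emph{The automaton.} Write $[T]$ for the $\sim$-class of $T$. Let $J$ be the set of pairs of a direction (in or out) and a class. It is finite by Lemma~\ref{lem:index}. Contexts compose, so replacing a subtree by an equivalent one preserves the class of a tree. Hence $[T]=\delta(\lambda,x)$ for a function $\delta$, where $\lambda$ is the label of the root and $x\in\nats^J$ counts its child subtrees by direction and class. The class of a tree determines whether it belongs to $Q$.

\emph{The transitions.} Fix a representative of each class. Let $T_{\lambda,x}$ have a root labelled $\lambda$ and, for each $j\in J$, exactly $x_j$ copies of the corresponding representative, attached in the corresponding direction. Fix $\lambda$, a context $C$, and the set of indices $j$ with $x_j>0$.

In $C[T_{\lambda,x}]$, corresponding nodes of the $x_j$ copies have equal states. So each layer is described by a list of states whose length does not depend on $x$. Every sum is a linear combination of these states with coefficients $0$, $1$ or $x_j$. Every non-empty mean is such a sum divided by an affine function of $x$, and every maximum ranges over a fixed sublist. By induction, the output of $M$ is the restriction of a semialgebraic function of $x$.

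It follows that $\{x\in\nats^J\mid C[T_{\lambda,x}]\in Q\}$ is defined by a Peano formula. Finitely many contexts suffice to separate all classes. Therefore each set $\{x\mid\delta(\lambda,x)=c\}$ is defined by a Peano formula too.

\emph{Unravelling.} Let $G$ be any graph. Each edge $(v,u)$ gives two \emph{darts}: one from $v$ to $u$ with direction out, and one from $u$ to $v$ with direction in. This includes loops. We write $\bar a$ for the other dart of the same edge as $a$.

For a dart $a$ ending in $u$, let $T_0(a)$ be a single node labelled $L(u)$. Let $T_{h+1}(a)$ have a root labelled $L(u)$ and, for each dart $b\ne\bar a$ leaving $u$, a subtree $T_h(b)$ attached in the direction of $b$. Finally, $T(v)$ has a root labelled $L(v)$ and a subtree $T_{d-1}(b)$ for every dart $b$ leaving $v$.

The natural map from $T(v)$ to $G$ preserves labels. At every node of depth less than $d$, it is a bijection on in-neighbours and on out-neighbours, because the parent accounts for the omitted dart. By induction, a CML formula of modal depth $i$ has the same truth value at a node of depth at most $d-i$ as at its image. Thus $(G,v)\in Q$ if and only if $T(v)\in Q$.

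\emph{The formula.} We construct maps $\tau_h$ from nodes to a finite set, each of whose values is defined by a $\PML^E$ formula, and functions $F_h$ such that
\[
[T_h(a)]=F_h\bigl(\mathrm{dir}(a),\tau_h(v),\tau_h(u)\bigr)
\]
for every dart $a$ from $v$ to $u$ in every graph. We start with $\tau_0=L$.

Given $\tau_h$, let $y(u)\in\nats^J$ count all darts $b$ leaving $u$ according to $(\mathrm{dir}(b),[T_h(b)])$. Once $\tau_h(u)$ is fixed, each entry of $y(u)$ is the number of in- or out-neighbours whose $\tau_h$-value lies in a fixed set. Let $\tau_{h+1}(u)$ record
\[
\tau_h(u),\qquad\delta(L(u),y(u)),\qquad
\delta(L(u),y(u)-e_j)\ \text{ for each $j$ with }y(u)_j>0,
\]
where $e_j$ is the $j$-th unit vector. Since $\delta$ is given by Peano formulas, each value of $\tau_{h+1}$ is definable in $\PML^E$. For a dart $a$ from $v$ to $u$, we have $[T_{h+1}(a)]=\delta(L(u),y(u)-e_j)$ with
\[
j=\bigl(\mathrm{dir}(\bar a),\ F_h(\mathrm{dir}(\bar a),\tau_h(u),\tau_h(v))\bigr).
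\]
This defines $F_{h+1}$. The second component of $\tau_d(v)$ is $[T(v)]$. So $Q$ is defined by a disjunction over values of $\tau_d$.
\end{proof}

Condition (3) covers all the ReLU networks of \cite{SBL26}. Any CML property that they accept is therefore already expressible with polynomial constraints.

\subsection*{Mean Aggregation Only}

Call a $\PML^E$ formula \emph{bihomogeneous} if each polynomial in it is homogeneous in the variables that count in-neighbours, and also homogeneous in those that count out-neighbours. Boolean combinations of such inequalities are allowed.

\begin{theorem}
\label{th:mean}
Let $Q$ be definable in CML. The following are equivalent.
\begin{enumerate}
\item $Q$ is definable by a bihomogeneous $\PML^E$ formula.
\item A local $M\in\M^\nu_{\{\mathrm{mean}\}}$ recognises $Q$ over all pointed graphs with certainty~$1$.
\item A local semialgebraic MPNN with only mean aggregation accepts $Q$.
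\end{enumerate}
\end{theorem}

\begin{proof}
For (1)$\Rightarrow$(2), use the network of Theorem~\ref{th:finite} with mean in place of sum. This divides all in-counts by $\max(1,\mathit{in})$ and all out-counts by $\max(1,\mathit{out})$, which preserves the sign of a bihomogeneous polynomial. The implication (2)$\Rightarrow$(3) is trivial.

For (3)$\Rightarrow$(1), let $M$ accept $Q$. By Theorem~\ref{th:relative}, some $\varphi\in\PML^E$ defines $Q$. Let $d$ bound both $\md(\varphi)$ and the number of layers of $M$. For integers $\alpha,\beta\ge1$, unravel $(G,v)$ up to depth $d$ with multiplicities. That is, a copy of $u$ at depth less than $d$ has as in-neighbours $\alpha$ copies of each in-neighbour of $u$, and as out-neighbours $\beta$ copies of each out-neighbour of $u$. Its parent counts as one of these copies.

Means are unaffected, so $M$ has the same output at the root as at $v$. Moreover, $\varphi$ holds at the root if and only if $(G,v)$ satisfies the formula $\varphi^{\alpha,\beta}$ in which each polynomial $P(x,y)$, with in-counts $x$ and out-counts $y$, is replaced by $P(\alpha x,\beta y)$. Hence every $\varphi^{\alpha,\beta}$ defines $Q$.

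Let $D$ bound the degrees in $\varphi$ and put $\alpha=\beta^{D+1}$. Then
\[
P(\alpha x,\beta y)=\sum_{0\le i,j\le D}\beta^{(D+1)i+j}P_{ij}(x,y),
\]
where $P_{ij}$ is the part of $P$ of degree $i$ in $x$ and degree $j$ in $y$. For fixed counts and large $\beta$, this has the sign of the lexicographically last non-zero value $P_{ij}(x,y)$, and it is zero if there is none. That rule is a Boolean combination of bihomogeneous inequalities. Substituting it for each inequality of $\varphi$ gives a bihomogeneous formula $\varphi^\infty$. On any fixed graph only finitely many count vectors are possible, so $\varphi^\infty$ agrees there with $\varphi^{\alpha,\beta}$ for large $\beta$. Thus $\varphi^\infty$ defines $Q$.
\end{proof}

\section{Summary and Outlook}
\label{sec:outlook}

For every tame activation added to ReLU and every choice among sum, mean and max, we determined whether MPNN recognise all of PML, both with and without a marked node (Theorem~\ref{th:main}). For sigmoid, tanh, softplus, SiLU and ELU we also found the optimal order of the certainty (Theorems~\ref{th:tail} and~\ref{th:certainty}). With normalisation, PML and its local and bihomogeneous fragments become exact characterisations, the first for finite-state networks and the other two relative to CML (Theorems~\ref{th:finite}, \ref{th:relative} and~\ref{th:mean}).

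Two restrictions remain. First, the classification keeps ReLU available. ELU does without it, but we have not classified the activations that suffice on their own. Second, our constructions apply to undirected graphs, but the graphs in Lemma~\ref{lem:flat} use edge directions to keep local means uninformative. We do not know whether a locally curved activation, combined with sum and mean, can recognise PML on all unmarked undirected graphs.

\appendix
\section{Omitted Technicalities}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We start with any window and all factorials $N\ge2$. We treat the finitely many values of $M$ in their order of evaluation, shrinking $U$ and $\mathcal N$ as we go. For an affine function $a$ on $\reals^2$, let $\|a\|$ be the norm of its coefficient vector. We use the following step.

\emph{Fixing a sign.} Given non-zero affine functions $a_N$ for $N\in\mathcal N$, we can shrink $U$ and $\mathcal N$ so that, for one choice of sign and some $\kappa>0$, we have $\pm a_N\ge\kappa\|a_N\|$ on $U$ for all $N\in\mathcal N$. Indeed, pass to a subsequence on which $a_N/\|a_N\|$ converges to some $a\ne0$. As $a$ has at most two zeros on the parabola, $U$ contains a window on which $a$ has no zero. It remains to discard finitely many $N$.

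At a block node of shape $(\xi,\eta)$, the local sums are $\xi s\,z_I$ and $\eta s^kz_O$, where $z_I$ and $z_O$ are the states of $I$ and $O$. The local means and maxima are $z_I$ and $z_O$. Labels and global aggregates do not depend on the shape. So in each graph all these values are affine in $q$. All forms considered below are preserved by affine combinations, and it remains to treat the gates. Note that $\relu$ satisfies each of the four assumptions on $\sigma$.

\emph{Part (1).} Let the argument of a gate be the affine function $a_N$. If $a_N$ is constant for infinitely many $N$, keep only those. Otherwise, discard the constant cases and fix the sign of $a_N-b$ for each breakpoint $b$ of the gate. The argument then stays in one linear piece throughout $U$, so the result is affine.

\emph{Parts (2) and (3).} For fixed $N$, call an error \emph{negligible} if it is zero for all large $s$ in part (2), and if it is $2^{-\Omega(s)}$ in part (3). Multiplying by a polynomial in $s$ keeps an error negligible.

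We first show that, for fixed $N$, every value at every kind of node is a real polynomial in $s$ up to a negligible error. There are finitely many kinds of nodes, and the multiplicities in every sum are polynomials in $s$. The maximum of finitely many polynomials eventually equals one of them. In $H(N,s)$, the weights in every mean are independent of $s$: they are proportional to $\xi$ at $I$ and to $\eta$ at $O$, and all groups have the same size. In $H^+(N,s)$, no means are taken. At a gate, a constant polynomial $c$ yields the value of the gate at $c$, up to a negligible error. This uses the Lipschitz condition in part (3). A non-constant polynomial has absolute value $\Omega(s)$ and eventually constant sign, so the gate acts on it as an affine map, up to a negligible error.

We now show that on the shapes in $U$ every value has the form
\begin{equation}
\label{eq:form}
c+\sum_{j\ge1}s^ja_j(q)
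\end{equation}
up to a negligible error. The sum is finite, the $a_j$ are affine, and $c$ does not depend on $q$. All of them may depend on $N$, but not on $s$. By the previous paragraph, the aggregates at block nodes have this form, since $\xi$ and $\eta$ enter them only together with a factor $s$.

Consider a gate with argument \eqref{eq:form}. If all $a_j$ vanish for infinitely many $N$, keep only those. The result is then a constant, up to a negligible error. Otherwise, discard the finitely many such $N$ and fix the sign of the last non-zero $a_j$. For each $N\in\mathcal N$ and large $s$, the argument now has absolute value $\Omega(s)$ and the same sign at all shapes in $U$. So the gate acts as one affine map, up to a negligible error, and preserves the form \eqref{eq:form}. For fixed $s$, this form is affine in $q$.

\emph{Part (4).} Let the argument of a gate be $a_N+g+o(1)$. If $\|a_N\|$ has a bounded subsequence, pass to one with $a_N\to a$. By uniform continuity on compact sets, the result is the gate applied to $a+g$, plus $o(1)$. This has the required form, with affine part zero. Otherwise $\|a_N\|\to\infty$, and we fix the sign of $a_N$. Since $g$ is bounded on $U$, the argument tends uniformly to $+\infty$ or uniformly to $-\infty$. If $\alpha z+\beta$ is the corresponding asymptote, the result is $\alpha a_N+(\alpha g+\beta)+o(1)$.
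\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Let $S$ be the set of subformulas of a CML formula defining $Q$. Take a tree $T$, a direction $e$ and a set $X\subseteq S$. Evaluate the formulas of $S$ on $T$, by induction on their structure, under the pretence that the root has one more neighbour in direction $e$, at which exactly the formulas of $X$ hold. Let $\beta_T(e,X)\subseteq S$ be the set of formulas that come out true at the root. There are finitely many functions $\beta_T$. It therefore suffices to show that $T\sim T'$ whenever $\beta_T=\beta_{T'}$ and the two trees agree on membership in $Q$.

The one-node context is covered by assumption. Let $C$ be any other context. Let $e$ be the direction from its distinguished leaf to the parent, and let $X$ be the set of formulas of $S$ true at this parent in $C[T]$. By induction on formulas, the pretended values on $T$ are the true values in $C[T]$.

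Assign truth values in $C[T']$ as follows. Use the values from $C[T]$ outside $T'$, and the pretended values for $(e,X)$ inside $T'$. The roots of $T$ and $T'$ receive the same values. Hence this assignment satisfies the semantic clause of every formula of $S$ at every node. By induction on formulas, only the true assignment does so. In particular, $C[T]$ and $C[T']$ agree on $Q$.
\end{proof}

\end{document}
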